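# Minimaxity of One-Group Shrinkage Priors up to a Vanishing Error per Signal, With and Without Knowledge of the Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior means under global-local scale mixtures of normals, for a normal mean vector with at most $q$ non-zero entries out of $n$. Ghosh and Chakrabarti showed that, when $q$ is known, horseshoe-type priors attain the minimax quadratic risk up to an error $o(q\log(n/q))$. We reduce this error to $o(q)$ and remove the knowledge of $q$.

We first determine the minimax risk up to $O(q/\sqrt{\log(n/q)})$ for all $1\le q=o(n)$. For every tail index $a\in(0,2)$ and every slowly varying component of the local prior, the best-tuned posterior mean exceeds this risk by $(1+o(1))\,q\{2\log\log(n/q)/\log(n/q)\}^{1/2}$.

In the second half of the paper $q$ is unknown. We construct an empirical Bayes estimator and a fully Bayes estimator whose maximum risks are within $o(q)$ of the minimax risk whenever $\sqrt{\log n\,\log\log n}\ll q\ll n$. No estimator can achieve this over a range of sparsities with a smaller lower limit.

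**Keywords:** minimaxity, horseshoe, global-local priors, higher-order asymptotics, empirical Bayes, hierarchical Bayes, adaptation.

## 1. Introduction

Many high-dimensional problems involve a large number of effects of which only a few are non-zero. A Bayesian can express this by a two-groups prior with an atom at the origin, or by a continuous one-group prior. In the latter, a global parameter pulls all coordinates towards zero and heavy-tailed local parameters release the large ones (Polson and Scott, 2011). Examples are the horseshoe (Carvalho et al., 2010), the three parameter beta normal mixtures (Armagan et al., 2011) and the generalized double Pareto priors (Armagan et al., 2013).

The usual benchmark is the minimax quadratic risk $R(n,q)$ for $n$ normal means of which at most $q$ are non-zero. Put $\ell=\log(n/q)$. Donoho et al. (1992) showed that $R(n,q)\sim2q\ell$. Van der Pas et al. (2014) proved that the horseshoe estimator attains this order when its global parameter is tuned using $q$. Ghosh and Chakrabarti (2015, Theorem 3.1 and the discussion after it) extended this to a broad class of priors, and obtained the exact constant 2 for the horseshoe-type members. They suggested that general slowly varying local priors could be treated too, and left the fully Bayes case open.

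Later work has gone in two directions. The first concerns unknown $q$. Van der Pas et al. (2017) and Paul and Chakrabarti (2022) obtained near-minimax rates for empirical and hierarchical Bayes procedures, and Song (2020) studied the constant in the contraction rate. Wakayama (2026) obtained the constant 2 for the hierarchical horseshoe, under polynomial sparsity and a bound on the signals. Outside the one-group family, Abramovich et al. (2006) and Jiang and Zhang (2009) proved adaptive minimaxity with the exact constant. These minimaxity statements concern the leading term of the risk.

The second direction concerns lower-order terms when $q$ is known. It is known that
$$R(n,q)=2q\ell-(2\sqrt2+o(1))\,q\sqrt{\ell\log\ell};\tag{1.1}$$
see Johnstone (1994), who gave a refined expansion for non-negative means, and Guo et al. (2022), who showed that hard thresholding attains (1.1).

The work closest to ours is Han (2026). For smooth local priors with polynomial tails and logarithmic corrections, that paper finds the calibrations attaining (1.1) and the risk-minimizing global parameter. It also compares optimally tuned priors *with each other* at very fine scales. Its comparison with $R(n,q)$ is at the precision of (1.1), and $q$ is known.

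An error of the size permitted by (1.1) can grow without bound per signal. Yet an observer who is told where the signals are has a risk of one per signal. It is therefore natural to ask whether a one-group estimator can come within $o(1)$ per signal of the best of all estimators, and whether it can do so without knowing $q$.

We answer both questions. Theorem 3.1 gives $R(n,q)$ to the required precision. Theorem 3.2 finds the exact distance from it of the best-tuned posterior mean. Our main result, Theorem 4.1, gives empirical Bayes and fully Bayes estimators that do not depend on $q$ and have maximum risk $R(n,q)+o(q)$. Theorem 4.2 shows that its range of $q$ cannot be extended downwards.

Several tools are borrowed. Optimizing the position of a two-point prior goes back to Johnstone (1994), and the block prior is from Johnstone (2019, Chapter 8). We control a heavy-tailed component through its logarithmic derivative, as in Johnstone and Silverman (2004). Our empirical Bayes rule uses a step-up count in the manner of Benjamini and Hochberg (1995) and Abramovich et al. (2006). The proof of Theorem 4.2 is a two-prior argument in the spirit of Brown and Low (1996).

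Section 2 introduces the model and the priors. Sections 3 and 4 treat known and unknown sparsity, and Section 5 contains some closing remarks. The proofs are in the Appendix.

### Notations and Definition

The letter $Z$ denotes a $N(0,1)$ variable, with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. We write $\sigma(y)=1/(1+e^{-y})$, and $x\sim y$ if $x/y\to1$. Positive constants $c,C$ may change from line to line and may depend on the prior. Further dependence is shown by a subscript.

**Definition 1.1.** A positive measurable function $L$ is slowly varying if $L(\alpha x)\sim L(x)$ as $x\to\infty$, for each $\alpha>0$.

## 2. Sparse Normal Means and a General Class of One-Group Priors

We observe $X\sim N_n(\theta,I_n)$, where $\theta$ lies in the set $l_0[q]$ of vectors with at most $q$ non-zero entries. Define the minimax risk, and the *excess risk per signal* of an estimator, by
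$$R(n,q)=\inf_{\hat\theta}\sup_{\theta\in l_0[q]}E_\theta\|\hat\theta-\theta\|^2,\qquad
\mathcal E_{n,q}(\hat\theta)=\frac1q\Big\{\sup_{\theta\in l_0[q]}E_\theta\|\hat\theta-\theta\|^2-R(n,q)\Big\}.$$
Asymptotic minimaxity in the usual sense means $\mathcal E_{n,q}=o(\ell)$, and attaining (1.1) means $\mathcal E_{n,q}=o(\sqrt{\ell\log\ell})$. Our goal is $\mathcal E_{n,q}\to0$. Limits are taken along any sequence with $q\ge1$ and $\varepsilon=q/n\to0$.

Given $\tau$, the pairs $(\theta_i,\lambda_i^2)$ are a priori independent, with
$$\theta_i\mid\lambda_i^2,\tau\sim N(0,\lambda_i^2\tau^2),\qquad \pi(\lambda_i^2)=K(\lambda_i^2)^{-a-1}L(\lambda_i^2).\tag{2.1}$$
Here $\pi$ is a probability density, $a>0$, and $L$ is slowly varying on $(0,\infty)$. Ghosh and Chakrabarti (2015) take $1/2\le a<1$ and $L$ bounded with a positive limit. We allow $0<a<2$ and any $L$. The posterior mean $T_\tau(X)$ applies to each coordinate the function
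$$T_\tau(x)=x\,E(1-\kappa\mid x,\tau),\qquad\kappa=1/(1+\lambda^2\tau^2).$$

Let $\bar F(y)=P(\lambda^2>y)$ and $C_a=a\Gamma(a+\frac12)/\sqrt\pi$. For small $\varepsilon$, define $\tau^*(\varepsilon)$ by
$$C_a\,\bar F\big(\log(1/\varepsilon)/\tau^*(\varepsilon)^2\big)=\varepsilon.\tag{2.2}$$
Any asymptotically equivalent measurable function may be used in its place. For the horseshoe, $\tau^*(\varepsilon)\sim\pi^{3/2}\varepsilon\sqrt{\log(1/\varepsilon)}$. For the priors of Han (2026), (2.2) is asymptotically the oracle scale found there.

To describe the minimax risk, put
$$H(s)=\max_{\mu\ge0}\mu^2\Phi(s-\mu).$$
Let $\mu_s$ be the maximizer and $b_s=s-\mu_s$. Let $t=t(\varepsilon)>1$ solve $t\phi(t)=\varepsilon$, and write $b=b_t$. Then
$$t^2=2\ell+\log\ell-\log\pi+o(1),\qquad b\sim\sqrt{\log\ell},$$
where the second relation follows from Lemma A.1.

## 3. Minimaxity up to a Vanishing Error When the Sparsity Is Known

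We begin with the benchmark.

**Theorem 3.1.** *As $q/n\to0$, uniformly in $q\ge1$,*
$$\frac{R(n,q)}q=H(t)-\Big(1+\frac{\pi^2}3\Big)\frac bt+O\Big(\frac1t\Big).$$

*Proof.* See Appendix.

This is a two-sided, finite-$n$ companion of the expansion of Johnstone (1994), and it holds even for $q=1$. Both terms of (1.1) are contained in $H(t)$. The next theorem measures the distance of the one-group estimators from this benchmark.

**Theorem 3.2.** *Consider the prior (2.1) with $0<a<2$ and any slowly varying $L$.*

*(i) If $\tau\in(0,1]$ and $\{\tau/\tau^*(\varepsilon)\}^{2a}\to u\in[0,\infty]$, then*
$$\mathcal E_{n,q}(T_\tau)\to2(u-1-\log u),$$
*where the limit is $\infty$ for $u\in\{0,\infty\}$. In particular, $\mathcal E_{n,q}(T_\tau)\to0$ if and only if $\tau\sim\tau^*(\varepsilon)$.*

*(ii) The smallest attainable excess is*
$$\inf_{0<\tau\le1}\mathcal E_{n,q}(T_\tau)=\frac{2b}t+O\Big(\frac1t\Big)\sim\sqrt{\frac{2\log\log(n/q)}{\log(n/q)}}.$$

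*Proof.* See Appendix.

For the priors of Han (2026), the optimality of $\tau^*$ among values of $\tau$, and the quadratic behaviour near $u=1$, are due to that paper. What Theorem 3.2 adds is the comparison with all estimators.

The theorem separates the two choices of $\tau$ for which Ghosh and Chakrabarti (2015) proved asymptotic minimaxity. For the horseshoe, $\tau=\varepsilon$ gives an excess tending to infinity. The choice $\tau=\varepsilon\sqrt\ell$ gives $u=\pi^{-3/2}$ and a limiting excess of about $1.79$.

**Remark 3.1.** Hard thresholding cannot reach this precision. With threshold $s$, its risk is at least $2s\phi(s)$ at zero and at least $H(s)-o(1)$ at $\mu_s$. The calculation in the proof of Theorem 3.2 then shows that its excess is at least $2-o(1)$, whatever the threshold.

For bounded $L$, the range of $a$ in Theorem 3.2 is the largest possible.

**Theorem 3.3.** *If $a\ge2$ and $L$ is bounded, then $\inf_{0<\tau\le1}\mathcal E_{n,q}(T_\tau)\to\infty$.*

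*Proof.* See Appendix.

## 4. Minimaxity up to a Vanishing Error When the Sparsity Is Unknown

By Theorem 3.2, misjudging $q$ by a constant factor already costs a multiple of $q$. Moreover, $q$ cannot be estimated consistently over $l_0[q]$.

However, accuracy is needed only near the least favourable vectors, whose signals have size close to $\mu_t$. Such a signal exceeds $t$ with probability about $2/(tb)$. This suggests counting the visible signals and multiplying the count by $tb/2\sim\sqrt{\ell\log\ell/2}$. Strong signals then make us overestimate $q$, and the proof shows that their small risk pays for the extra error at the zero coordinates.

### 4.1 An Empirical Bayes and a Fully Bayes Estimator

Fix a small $\eta>0$ and put $N=\lfloor\eta n\rfloor$. For real $j\in(0,N]$, let
$$z_j=\sqrt{2\log\frac nj},\qquad\varepsilon_j=\frac jn\sqrt{\frac12\log\frac nj\,\log\log\frac nj},\qquad\tau_j=\tau^*(\varepsilon_j).$$

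The empirical Bayes estimator is $\hat\theta^{EB}=T_{\tau_{\hat J}}(X)$, where
$$\hat J=\max\big\{j\in\{1,\dots,N\}:\#\{i:|X_i|\ge z_j\}\ge j\big\},\tag{4.1}$$
and $\hat J=1$ if this set is empty.

Next, let $f_\tau$ be the marginal density of $X_i$ given $\tau$, and let $\mathrm{KL}(\tau)=\int\phi\log(\phi/f_\tau)$. The fully Bayes estimator $\hat\theta^{FB}$ is the posterior mean under (2.1) with the hyperprior
$$\tau=\tau_J,\qquad P(J=j)\propto\exp\{n\,\mathrm{KL}(\tau_j)-j\},\quad j=1,\dots,N.\tag{4.2}$$
The first term in the exponent cancels the expected log-likelihood ratio of pure noise. The second makes the posterior of $J$ follow the number of visible signals. Neither estimator involves $q$.

**Theorem 4.1.** *Consider the prior (2.1) with $0<a<2$ and any slowly varying $L$. There is $\eta_0>0$, depending only on this prior, such that the following holds for every fixed $\eta\in(0,\eta_0]$. If*
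$$q/n\to0\quad\text{and}\quad q/\sqrt{\log n\,\log\log n}\to\infty,\tag{4.3}$$
*then*
$$\sup_{\theta\in l_0[q]}E_\theta\|\hat\theta^{EB}-\theta\|^2=R(n,q)+o(q).$$
*If $\log\lambda^2$ has a log-concave density, the same holds for $\hat\theta^{FB}$.*

*Proof.* See Appendix.

No condition is placed on the sizes of the signals. The log-concavity condition holds whenever $\lambda^2$ is a product of powers of independent gamma variables. This covers the horseshoe and the three parameter beta normal, half-$t$, inverse-gamma and generalized double Pareto priors.

### 4.2 The Exact Range of Adaptation

The second condition in (4.3) says that the expected number of visible signals diverges at a least favourable vector. It is needed by every estimator.

**Theorem 4.2.** *Let $B>0$ and $k=\lceil B\sqrt{\log n\,\log\log n}\rceil$. There is $c_B>0$ such that, for all large $n$,*
$$\inf_{\hat\theta}\max_{k\le q\le6k}\mathcal E_{n,q}(\hat\theta)\ge c_B.$$

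*Proof.* See Appendix.

**Corollary 4.1.** *Let $1\le q_n^-\le q_n^+$ be integers with $\log n\le q_n^+=o(n)$. Estimators satisfying $\max_{q_n^-\le q\le q_n^+}\mathcal E_{n,q}\to0$ exist if and only if $q_n^-/\sqrt{\log n\log\log n}\to\infty$. When they exist, the estimators of Theorem 4.1 are among them.*

*Proof.* If the ratio diverges, apply Theorem 4.1 along a maximizing sequence of values of $q$. Otherwise $[k,6k]\subset[q_n^-,q_n^+]$ for some $B$ and infinitely many $n$, and Theorem 4.2 applies. ∎

## 5. Discussion

We have shown that using a one-group prior has a vanishing cost per signal in maximum risk. Not knowing the sparsity also has a vanishing cost, exactly when the sparsity is of larger order than $\sqrt{\log n\log\log n}$. For estimation, this settles both extensions proposed by Ghosh and Chakrabarti (2015), to general slowly varying functions and to a hyperprior on $\tau$, with an error $o(q)$ in place of $o(q\log(n/q))$.

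The results are asymptotic and the convergence is logarithmic, so we make no claim about moderate $n$. The hyperprior (4.2) was designed for the present criterion, and our theorems do not cover the half-Cauchy hyperprior. It also remains open whether the finer excess $2b/t$ of Theorem 3.2 can be attained adaptively.

## Appendix

We use the following standard facts. The first two are in Bingham et al. (1987, Section 1.5).

* *Potter's bound.* For $\rho>0$ and all large $x,y$, we have $L(y)/L(x)\le(1+\rho)\max(y/x,x/y)^\rho$.
* We have $\bar F(y)\sim(K/a)y^{-a}L(y)$, and $\bar F^{-1}$ is regularly varying at zero with index $-1/a$. Hence $\tau^*(\varepsilon)^{2a}$ is regularly varying at zero with index 1.
* *Chernoff's bound.* Let $M$ be a sum of independent indicators. Then $P(M\ge y)\le e^{-c_\delta y}$ if $EM\le(1-\delta)y$, and $P(M\le y)\le e^{-c_\delta y}$ if $EM\ge(1+\delta)y$.

Write $r(D,\mu)=E\{D(\mu+Z)-\mu\}^2$ and
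$$v_0=\pi^2/3-1,\qquad t_\pm=t\pm12(\log t)/t.$$
Except in the proof of Theorem 3.3, we assume $0<a<2$.

**Lemma A.1.** *The following hold as $s\to\infty$.*

*(i) $\mu_s\phi(b_s)=2\Phi(b_s)$, $b_s^2\sim2\log s$, $\bar\Phi(b_s)\sim2/(sb_s)$ and $s\le H'(s)\le2s$. For $|y|\le1$,*
$$b_{s+y}=b_s+O(1/s),\qquad H(s+y)=H(s)+2(s-b_s)y+O(|y|).$$

*(ii) If $0<\delta\le1$, $\mu\ge0$ and $|\mu-\mu_s|\ge\delta/b_s$, then $\mu^2\Phi(s-\mu)\le H(s)-c\delta^2s/b_s$.*

*(iii) For small $\omega'<\omega$, we have $\log(\omega/\omega')\le H(t(\omega'))-H(t(\omega))\le4\log(\omega/\omega')$.*

*Proof.* The function $g(\mu)=2\log\mu+\log\Phi(s-\mu)$ is strictly concave, and $g'(\mu_s)=0$ is the first identity. The sign of $g'$ places $b_s$ between $\sqrt{\log s}$ and $\sqrt{3\log s}$. Hence $\phi(b_s)=(2/s)\{1+O(b_s/s)\}$, which gives the claims about $b_s$. Also $H'(s)=\mu_s^2\phi(b_s)=2\mu_s\Phi(b_s)=2(s-b_s)+O(1)$. This proves (i).

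For $|\mu-\mu_s|\le1/b_s$ we have $g''(\mu)\le-(s-\mu)\phi(s-\mu)\le-cb_s/s$. So $g(\mu_s\pm\delta/b_s)\le g(\mu_s)-c\delta^2/(sb_s)$. Concavity and $H(s)\sim s^2$ give (ii).

For (iii), the derivative of $-\log(s\phi(s))$ lies in $[s/2,s]$, while $H'(s)\in[s,2s]$. ∎

The next lemma gives the maximum risk of any rule with a logistic transition at $s$.

**Lemma A.2.** *Fix $C_0$. Let $|k-s|\le1$ and $0\le d\le b_s$. Suppose that $D(x)$ lies between $0$ and $x$ for all $x$, and that for $x\ge s/4$,*
$$|D(x)-(x-d)\sigma(k(x-s))|\le\Delta(x):=C_0\{s^{-1}\min(1,e^{s(x-s)/4})+s^{-3}\}.$$
*Then, uniformly as $s\to\infty$,*
$$\sup_{\mu\ge0}r(D,\mu)=H(s)-2-\frac{v_0b_s}s+\frac{2d^2}{sb_s}+O\Big(\frac1s\Big).$$
*Moreover, $r(D,\mu)\le H(s)-\sqrt s$ if $\mu\ge0$ and $|\mu-\mu_s|\ge1$.*

*Proof.* In this proof $b=b_s$. Put $X=\mu+Z$, $\beta=s-\mu$ and $p=\sigma(k(X-s))$. The rule $(x-d)\sigma(k(x-s))$ has risk $Q=Q_1-Q_2+Q_3$, where
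$$Q_1=\mu^2E(1-p)^2,\qquad Q_2=2\mu E[p(1-p)(Z-d)],\qquad Q_3=E[p^2(Z-d)^2].$$

If $\mu\le s/2$, then $r(D,\mu)\le\mu^2+1$. If $\mu>s/2$, the event $\{X<s/4\}\subset\{Z<-\mu/2\}$ contributes $O(1/s)$ to both $r(D,\mu)$ and $Q$. If $\mu>2s$, then $Q_1\le\mu^2\{\bar\Phi(\mu/4)+e^{-k\mu/4}\}=O(1)$, so $r(D,\mu)=O(b^2)$.

It remains to treat $s/2<\mu\le2s$. Since $\phi$ is bounded, $E[\Delta(X)(1-p)]=O(s^{-2})$. Therefore
$$|r(D,\mu)-Q|\le E\Delta(X)^2+2E\big[\Delta(X)\{\mu(1-p)+p|Z-d|\}\big]+O(1/s)\le C(1+Q_3)/s.$$

Let $Y$ have distribution function $\sigma$, and let $Y_-,Y_+$ be the minimum and maximum of two independent copies. Then $EY=0$, $EY^2=EY_\pm^2=\pi^2/3$ and $EY_\pm=\pm1$. Put $\psi(z)=(z-d)\phi(z)$ and $\Psi(y)=\int_y^\infty(z-d)^2\phi(z)\,dz$. We have $\Phi'''=O(1)$, $\psi''=O(b)$ and $\Psi''=O(b^2)$. Taylor's theorem gives, uniformly in $\beta$,
$$\begin{aligned}
Q_1&=\mu^2E\Phi(\beta+Y_-/k)=\mu^2\Phi(\beta-1/k)-\tfrac{v_0}2(\mu/k)^2\beta\phi(\beta)+O(1/s),\\
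Q_2&=2(\mu/k)E\psi(\beta+Y/k)=2(\mu/k)\psi(\beta)+O(1/s),\\
Q_3&=E\Psi(\beta+Y_+/k)=\Psi(\beta+1/k)+O(1/s).
\end{aligned}$$

With $s'=s-1/k$, it follows that $r(D,\mu)=\mu^2\Phi(s'-\mu)+O(b^2)$. Lemma A.1(ii) now proves the last assertion. With $\delta=s^{-1/4}$, it also lets us restrict the supremum to $|\mu-\mu_{s'}|\le s^{-1/4}/b_{s'}$.

On that range $\beta=b+O(s^{-1/4}/b)$ and $\phi(\beta)=(2/s)\{1+O(s^{-1/4})\}$. At $y=\beta+1/k$, Mills' ratio gives $\Psi(y)=\{(y-d)^2+O(1)\}\phi(y)/y$. Hence
$$r(D,\mu)=\mu^2\Phi(s'-\mu)-\frac{v_0b}s-\frac{4(b-d)}s+\frac{2(b-d)^2}{sb}+O(1/s).$$
The maximum of the first term is $H(s')=H(s)-2+2b/s+O(1/s)$. Finally, $2b-4(b-d)+2(b-d)^2/b=2d^2/b$. ∎

**Lemma A.3.** *Let $\mu=\mu_t-y/t$ with $y=O(1)$, and let $\zeta$ satisfy $e^{\mu\zeta-\mu^2/2}=(2/\varepsilon)\{1+O(1/t)\}$. Then $\zeta=t+O(b/t^2)$ and*
$$\mu^2E\{1-\sigma(\mu(\mu+Z-\zeta))\}=H(t)-\Big\{1+\frac{\pi^2}3+(y-1)^2\Big\}\frac bt+O(1/t).$$

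*Proof.* By Lemma A.1(i),
$$e^{\mu t-\mu^2/2}=\frac{t\phi(b+y/t)}\varepsilon=\frac2\varepsilon\Big\{1+(1-y)\frac bt+O(1/t)\Big\}.$$
So $\zeta-t=(y-1)b/t^2+O(t^{-2})$. With $Y$ as above, the quantity of interest is
$$\mu^2E\Phi(\zeta-\mu+Y/\mu)=\mu^2\Phi(\zeta-\mu)-\frac{\pi^2b}{3t}+O(1/t).$$
Next, $\mu^2\Phi(\zeta-\mu)=\mu^2\Phi(t-\mu)+2(y-1)b/t+O(1/t)$. The function $x\mapsto x^2\Phi(t-x)$ is stationary at $\mu_t$, and its second derivative is $-2tb+O(b^2)$ within $O(1/t)$ of that point. So $\mu^2\Phi(t-\mu)=H(t)-y^2b/t+O(1/t)$. Adding the terms gives the result. ∎

### Proof of Theorem 3.1

*Upper bound.* Apply $D(x)=\operatorname{sgn}(x)(|x|-b)_+\,\sigma(t(|x|-t))$ to each coordinate. Lemma A.2 with $s=k=t$ and $d=b$ gives
$$\sup_\mu r(D,\mu)=H(t)-2+(2-v_0)b/t+O(1/t).$$
Since $\phi(t+y/t)\le\phi(t)e^{-y}$ and $\sigma(y)^2e^{-y}=\sigma'(y)$,
$$r(D,0)\le\frac{2\phi(t)}t\int(t-b+y/t)^2\sigma'(y)\,dy=\varepsilon\{2-4b/t+O(1/t)\}.$$
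Now use $R(n,q)\le q\sup_\mu r(D,\mu)+n\,r(D,0)$.

*Lower bound.* Take $q$ disjoint blocks of $n'=\lfloor1/\varepsilon\rfloor$ coordinates, and put $\mu=\mu_t-1/t$. Independently in each block, place one signal $\pm\mu$ with uniformly random sign and position. This prior is supported on $l_0[q]$.

In the first block, the posterior mean of $\theta_1$ is $\mu\sinh(\mu X_1)/\sum_{j\le n'}\cosh(\mu X_j)$. Let $X_1\sim N(\mu,1)$, and let $G=\sum_{j=2}^{n'}\cosh(\mu Z_j)$ with independent standard normal $Z_j$. By symmetry, the Bayes risk of a block is
$$\mu^2E\Big[1-\frac{\sinh(\mu X_1)}{\cosh(\mu X_1)+G}\Big]\ge\mu^2E\Big[1-\frac{e^{\mu X_1}}{e^{\mu X_1}+2G}\Big].$$

The variables $e^{-\mu^2/2}\cosh(\mu Z_j)1\{|Z_j|\le t_-\}$ are at most $C\varepsilon^{-1}t^{-11}$. Their mean is $P(|\mu+Z|\le t_-)\in[1-1/t,1]$. Their sum therefore has variance at most $C\varepsilon^{-2}t^{-11}$. By Chebyshev's inequality,
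$$P\{G\ge e^{\mu^2/2}\varepsilon^{-1}(1-3/t)\}\ge1-Ct^{-9}.$$
This event is independent of $X_1$. Restrict the expectation to it and apply Lemma A.3 with $y=1$. Summing over the $q$ blocks gives the lower bound. ∎

We now turn to the posterior mean. Let $V=\tau^2\lambda^2$, which has density $\pi_\tau(v)=K\tau^{2a}v^{-a-1}L(v/\tau^2)$, and let $\phi_v$ be the $N(0,v)$ density. Define
$$\gamma(x)=E[\phi_{1+V}(x);V>1],\qquad A=\frac\gamma\phi,\qquad p=\frac A{1+A},\qquad h=-\frac{\gamma'}\gamma,$$
together with $\Lambda=f_\tau/\phi$ and $\nu=E\min(V,1)$.

The function $A(x)=E[\kappa^{1/2}e^{(1-\kappa)x^2/2};V>1]$ is continuous in $\tau$, and it increases strictly in $|x|$ from $A(0)<1$ to infinity. Let $s=s_\tau>0$ solve $A(s)=1$, and put $w=w(\tau)=s\phi(s)$. Then $w$ is continuous, and $s\to\infty$ as $\tau\to0$.

**Lemma A.4.** *There is $\tau_0>0$ such that the following hold for $\tau\le\tau_0$ and $x\ge0$.*

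*(i) $0\le h(x)\le Cx/(1+x^2)$ and $|\log A(x)|\ge s|x-s|/3$. For $x\ge s$, $A(x)\ge e^{(x^2-s^2)/3}$.*

*(ii) $w$ is regularly varying at zero with index $2a$, and $w(\tau^*(\varepsilon))\sim\varepsilon$.*

*(iii) $\nu\le e^{-(1/4+c)s^2}$, and there is an even function $\xi$ such that*
$$|T_\tau-(x-h)p|+|\log\Lambda-\log(1+A)|\le\xi(x)\le e^{-c\max(x,s)^2},\qquad E\xi(Z)^2\le e^{-cs^2}w.$$

*(iv) Both $r(T_\tau,0)$ and $E[Z^2p(Z)^2]$ equal $2w\{1+O(1/s)\}$.*

*(v) $T_\tau$ satisfies the hypothesis of Lemma A.2 with $k=s$ and $d=0$.*

*Proof.* (i) We have $h(x)=xE[\kappa\,\phi_{1+V}(x);V>1]/\gamma(x)\in[0,x/2]$. Substitute $v=(1+x^2)y$ in both integrals. For $v\ge1$ we have $v\le1+v\le2v$ and $e^{-x^2/\{2(1+v)\}}\le e^{1/4}e^{-1/(4y)}$.

Put $L_*=\tau^{2a}L((1+x^2)/\tau^2)$. By Potter's bound with $\rho=a/2$, the expectation in the numerator is at most $CL_*(1+x^2)^{-a-3/2}$. The range $1\le y\le2$ shows that $\gamma(x)\ge cL_*(1+x^2)^{-a-1/2}$. This bounds $h$. The other two claims follow from
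$$\log A(x)=\int_s^x\{y-h(y)\}\,dy.\tag{A.1}$$

(ii) The same substitution and dominated convergence give, as $\tau\to0$,
$$w=s\gamma(s)\sim\frac{K\tau^{2a}L(s^2/\tau^2)}{s^{2a}\sqrt{2\pi}}\int_0^\infty y^{-a-3/2}e^{-1/(2y)}dy\sim C_a\bar F\Big(\frac{s^2}{2\tau^2}\Big).$$
Taking logarithms yields $s^2\sim4a\log(1/\tau)$. Hence $w\sim C_a\bar F(2a\log(1/\tau)/\tau^2)$, which is regularly varying with index $2a$. Since $2a\log(1/\tau^*(\varepsilon))\sim\log(1/\varepsilon)$, the last claim follows from (2.2).

(iii) As $a<2$, we can choose $\alpha$ with $a/2<\alpha<\min(a,1)$. Then $\nu\le\tau^{2\alpha}E\lambda^{2\alpha}\le e^{-(1/4+c)s^2}$. For $i=0,1$, let
$$S_i(x)=E[(1-\kappa)^i\kappa^{1/2}e^{(1-\kappa)x^2/2};V\le1].$$
On $\{V\le1\}$ we have $1-\kappa\le\min(V,1/2)$. Hence
$$S_0\ge1-\nu,\qquad|S_0-1|\le\nu(1+x^2)e^{x^2/4},\qquad S_1\le\nu e^{x^2/4}.\tag{A.2}$$
Also
$$\Lambda=S_0+A,\qquad T_\tau=\frac{xS_1+(x-h)A}{S_0+A}.\tag{A.3}$$
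The first inequality therefore holds with $\xi(x)=C\nu(1+|x|)^3e^{x^2/4}/(1+A(x))$. The pointwise bound on $\xi$ follows from the bound on $\nu$ and, for $x\ge s$, from (i). Likewise $E\xi(Z)^2\le C\nu^2s^7\le e^{-cs^2}w$.

(iv) Let $g(x)$ be $x$ or $x-h(x)$. Then $g^2p^2\phi=g^2\gamma\,\sigma'(\log A)$, and $p'=(x-h)\sigma'(\log A)$. On $|x-s|\le1$, part (i) shows that $g^2p^2\phi=wp'\{1+O(1/s)\}$. The integral of $p'$ over this interval is $1-O(e^{-s/3})$.

On the rest of $[0,\infty)$ we have $g^2p^2\phi\le x^2\phi(s)e^{(C-s/3)|x-s|}$, which integrates to $O(w/s)$. Thus $E[g(Z)^2p(Z)^2]=2w\{1+O(1/s)\}$. Part (iii) and Minkowski's inequality transfer this to $T_\tau$.

(v) Let $x\ge s/4$ and $y=s(x-s)$. By (A.1), $|\log A-y|\le C(y^2+|y|)/s^2$. The numbers $\log A$ and $y$ have the same sign, and both have modulus at least $|y|/3$. So $x|p-\sigma(y)|\le Cs^{-1}e^{-|y|/4}$. Also $hp\le Cs^{-1}\min(1,e^{y/3})$ and $\xi\le s^{-3}$. ∎

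### Proof of Theorem 3.2

The maximum risk is $q\sup_\mu r(T_\tau,\mu)+(n-q)r(T_\tau,0)$. The ratio $T_\tau(x)/x$ increases with $|x|$. For $\tau\le1$, its value at zero is at least $E[V(1+V)^{-3/2}]\ge c\tau^2$. So, for every $a>0$,
$$r(T_\tau,0)\ge c\tau^4.\tag{A.4}$$
The excess therefore tends to infinity uniformly over $\tau\in[\tau_0,1]$.

For $\tau\le\tau_0$, put $\bar u=w(\tau)/\varepsilon$. By Lemmas A.2 and A.4, the maximum risk divided by $q$ is
$$H(s)-2-v_0b_s/s+O(1/s)+2(1-\varepsilon)\bar u\{1+O(1/s)\}.$$
By Lemma A.1(iii) and Theorem 3.1, the excess diverges if $\bar u\to0$ or $\bar u\to\infty$, provided $\tau_0$ is small enough.

If $\bar u$ stays in a compact subset of $(0,\infty)$, then $s-t=-(\log\bar u)/t+O(t^{-3})$. Lemma A.1(i) and Theorem 3.1 then give
$$\mathcal E_{n,q}(T_\tau)=2(\bar u-1-\log\bar u)+\frac{2b}t(1+\log\bar u)+O(1/t).$$
Under the hypothesis of (i), Lemma A.4(ii) and Potter's bound give $\bar u\to u$. This proves (i).

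The sum of the two explicit terms is minimized at $\bar u=1-b/t$, where it equals $2b/t+O(b^2/t^2)$. This value of $\bar u$ is attained because $w$ is continuous. This proves (ii). ∎

### Proof of Theorem 3.3

By (A.4), the excess is at least $t^2$ unless $\tau^4\le C\varepsilon t^2$. Assume this inequality and put $s^2=t^2+4\log t$.

We have $T_\tau(x)/x=E[(1-\kappa)\kappa^{1/2}e^{(1-\kappa)x^2/2}]/\Lambda(x)$ and $\Lambda\ge1/2$. Split the expectation at $V=1/2$. Using $E\lambda^2<\infty$ and the boundedness of $L$, we obtain for $t/2\le x\le s$
$$\frac{T_\tau(x)}x\le C\tau^2e^{x^2/6}+\frac{C\tau^{2a}x^{-2a-1}}{\phi(x)}\le t^{-3}+C\frac{\phi(s)}{\phi(x)}.$$
The last step uses $\tau^{2a}x^{-2a-1}\le C\varepsilon t^{-3}=C\phi(s)$. Take $\mu=\mu_s$ and $X=\mu+Z$. Then
$$r(T_\tau,\mu)\ge E[\mu^2-2\mu T_\tau(X);\,t/2\le X\le s]\ge H(s)-o(1)-Cs^2\phi(b_s)/\mu\ge H(s)-C.$$
Since $H(s)\ge H(t)+2\log t$, the excess diverges. ∎

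We now prepare the proof of Theorem 4.1. A subscript $j$ on $T,A,p,h,s,w,\nu,\xi$ or $\Lambda$ refers to $\tau=\tau_j$. We take $\eta_0$ small, and decrease it finitely many times below. For $j\le N$, we may then assume that $\varepsilon_j$ increases, that $\varepsilon_j/j$ decreases, and that
$$\tau_j\le\tau_0,\qquad\tfrac12\le w_j/\varepsilon_j\le2,\qquad2\le z_j/2\le s_j\le z_j.\tag{A.5}$$
The last inequality holds because $\varepsilon_j/\{z_j\phi(z_j)\}\to\infty$ as $j/n\to0$.

**Lemma A.5.** *(i) For each $\rho>0$, if $1\le j\le k$ and $k/n$ is small enough, then for all $x$,*
$$(1+\rho)^{-1}(k/j)^{1-\rho}\le A_k(x)/A_j(x)\le(1+\rho)(k/j)^{1+\rho}.$$
*The same bounds hold for $(\tau_k/\tau_j)^{2a}$. With $\rho=1/2$, they hold for all $k\le N$.*

*(ii) As $j/n\to0$, $\;E\max_{1\le k\le j}T_k(Z)^2\le(2+o(1))\varepsilon_j$.*

*(iii) As $j/n\to0$, $\;\sup_\mu E\max_{j\le k\le N}\{T_k(\mu+Z)-\mu\}^2\le H(t(\varepsilon_j))-2+o(1)$.*

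*Proof.* (i) As a function of $j/n$, $\tau_j^{2a}$ is regularly varying at zero with index 1. Potter's bound gives the claim for $(\tau_k/\tau_j)^{2a}$. A second application bounds
$$\pi_{\tau_k}(v)/\pi_{\tau_j}(v)=(\tau_k/\tau_j)^{2a}L(v/\tau_k^2)/L(v/\tau_j^2)$$
uniformly in $v\ge1$. Integrating gives the claim for $A_k/A_j$. The last statement is a choice of $\eta_0$.

(ii) For $k\le j$, part (i) gives $A_k\le(1+o(1))A_j$ and $\nu_k\le C\nu_j$. By (A.2) and (A.3), for $x\ge0$,
$$T_k(x)\le(1+o(1))\,xp_j(x)+C\nu_jxe^{x^2/4}1\{x\le2s_j\}.$$
For $x>2s_j$ we have used only $T_k(x)\le x$. The last term has second moment $O(\nu_j^2s_j^3)=o(w_j)$. Now apply Lemma A.4(iv).

(iii) By symmetry, take $\mu\ge0$. Fix $\rho\in(0,1)$, and put $s=s_j$ and $s'=s+\rho/s$. By (i), $A_k\ge e^{-\rho/2}A_j$ for all $j\le k\le N$ once $j/n$ is small. Indeed, either $k/n$ is small or $k/j$ is large. For $x\ge s/4$, (A.1) then gives
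$$\log A_k(x)\ge s(x-s)+\tfrac12(x-s)^2-C|x-s|/s-\rho/2\ge s(x-s').$$
On this range we also have $h_k\le1$ and $\xi_k\le s^{-3}$. So, for every real $x$, $T_k(x)$ lies between $x$ and
$$D(x)=\{(x-1)\sigma(s(x-s'))-s^{-3}\}_+\,1\{x\ge s/4\}.$$
The maximum in (iii) is thus at most $\max\{(D(\mu+Z)-\mu)^2,Z^2\}$.

Lemma A.2 applies to $D$ with threshold $s'$, slope $s$ and $d=1$. If $|\mu-\mu_{s'}|\ge1$, the expectation is at most $H(s')-\sqrt{s'}+1$. Otherwise, on $\{|Z|\le b_{s'}-2\}$ we have $\mu+Z\le s'-1$ and $D(\mu+Z)\le1$, so the first entry of the maximum is the larger. The expectation is then at most $r(D,\mu)+E[Z^2;|Z|>b_{s'}-2]$.

In both cases it is at most $H(s')-2+o(1)\le H(s)-2+3\rho+o(1)$. By Lemma A.1(iii), $H(s)=H(t(\varepsilon_j))+o(1)$. Let $\rho\to0$. ∎

Both estimators have the form $E\{T_J(X)\mid X\}$. For $\hat\theta^{EB}$ we take $J=\hat J$, and for $\hat\theta^{FB}$ we draw $J$ from its posterior. Below, probabilities refer to $X\sim N_n(\theta,I_n)$ together with this draw.

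Assume (4.3) and fix $\delta\in(0,1/10)$. Let $I$ be a set of exactly $q$ indices containing the support of $\theta$. Put
$$m=\frac{2q}{tb},\qquad\bar M=\sum_{i\in I}P(|X_i|\ge t_-),\qquad j^*=(1+\delta)(\bar M+\delta m).$$
Then $m\to\infty$, $j^*\le2q$, and $\varepsilon_{ym}\sim y\varepsilon$ for each fixed $y>0$. Call $i\in I$ *critical* if $\big||\theta_i|-\mu_t\big|\le\delta/b$. For such $i$, Lemma A.1(i) gives
$$(e^{-\delta}-o(1))\frac2{tb}\le P(|X_i|\ge t_+)\le P(|X_i|\ge t_-)\le(e^\delta+o(1))\frac2{tb}.\tag{A.6}$$
Let $X_{(r)}$ denote the $r$-th largest of the $|X_i|$, $i\in I$.

**Lemma A.6.** *Under the hypotheses of Theorem 4.1, both choices of $J$ have the following properties for large $n$, uniformly in $\theta\in l_0[q]$.*

*(a) If $i\notin I$ and $j>j^*$, then $P(J=j\mid X_i)\le e^{-c_\delta j}$.*

*(b) If at least $(1-\delta)q$ indices are critical, then $P(J<(1-4\delta)m\mid X_i)\le e^{-c_\delta m}$ for every $i$.*

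*(c) There is a constant $B_0\ge1$ such that $P(J<r/B_0,\ X_{(r)}\ge z_{r/B_0})\le Ce^{-cr}$ for $1\le r\le q$.*

*Proof.* We start with a fact used for (b). The number of critical $l\ne i$ with $|X_l|\ge t_+$ has mean at least $(1-2\delta)m$, by (A.6). So, with probability at least $1-e^{-c_\delta m}$ and independently of $X_i$,
$$\#\{l\in I\setminus\{i\}:|X_l|\ge t_+\}\ge k_1:=\lceil(1-3\delta)m\rceil.\tag{A.7}$$

*The empirical Bayes rule.* If $\hat J=j>1$, then at least $j-1$ indices $l\ne i$ have $|X_l|\ge z_j$. Indices outside $I$ contribute at most $2n\bar\Phi(z_j)\le j/z_j$ to the mean of this count. For $j^*<j\le8q$ we have $z_j\ge t_-$, so the mean is at most $j/(1+\delta)+o(j)$. For $j>8q$ it is at most $j/8+j/2$. Chernoff's bound gives (a).

Since $z_{k_1}\le t_+$, the event (A.7) implies $\hat J\ge k_1$. This gives (b). With $B_0=1$, the event in (c) is empty.

*The fully Bayes rule: preliminaries.* The posterior probability of $j$ is proportional to $e^{U_j}$, where
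$$U_j=\sum_{l=1}^n\{\log\Lambda_j(X_l)+\mathrm{KL}(\tau_j)\}-j.$$
It is therefore at most $e^{U_j-U_k}$ for every $k$.

Let $Y=\log\Lambda_j(Z)$, so that $EY=-\mathrm{KL}(\tau_j)$. By Lemma A.4(iii), separating $A_j\le1$ from $A_j>1$,
$$e^{\pm Y/2}-1\mp Y/2\le C\{\min(A_j^2,A_j^{1/2})+\xi_j^2\}(Z).$$
By Lemma A.4(i),
$$E\min(A_j^2,A_j^{1/2})(Z)\le2\phi(s_j)\int e^{(C-s_j/6)|x-s_j|}dx\le Cw_j/s_j^2.$$
Using $\log x\le x-1$, we get $\log Ee^{\pm(Y-EY)/2}\le Cw_j/s_j^2$. Hence any sum $W_j$ of at most $n$ independent copies of $Y-EY$ satisfies
$$P(|W_j|>y)\le2e^{-y/2+\alpha_jj},\qquad\alpha_j:=\frac{Cnw_j}{js_j^2}\le C\sqrt{\frac{\log\log(n/j)}{\log(n/j)}}.\tag{A.8}$$
We take the constant in the definition of $\alpha_j$ to be at least 2, and $\eta_0$ so small that $\alpha_j\le1/40$ for $j\le N$. Note that $\alpha_j\to0$ uniformly in $j\le8q$.

For (a) and (b), let $I'=I\cup\{i\}$, and let $W_j$ be the part of the sum in $U_j$ over $l\notin I'$. It is independent of $X_i$ and obeys (A.8). By Lemma A.4(iii) and (A.5), $0\le\mathrm{KL}(\tau_j)\le\sup\xi_j\le(j/n)^c$. Therefore
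$$U_j=W_j-j+\sum_{l\in I'}\log\{1+A_j(X_l)\}+O\big(q(j/n)^c\big).\tag{A.9}$$
The remainder is $o(m)$ for $j\le8q$. If $\eta_0$ is small, it is at most $q/8$ in modulus for all $j\le N$.

*Property (a).* First let $j^*<j\le8q$. Put $y=1+\delta/2$ and $k=\lfloor j/y\rfloor$. Since $w_j\le C\varepsilon tb$, we have $s_j\ge t-2(\log t)/t$, and so $A_j(t_-)\le t^{-3}$. The indices $l\in I'$ with $|X_l|<t_-$ thus contribute at most $o(m)$ to $U_j-U_k$.

By Lemma A.5(i), each other index in $I'$ contributes at most $\log y+o(1)$. With conditional probability at least $1-e^{-c_\delta j}$, there are at most $j/y$ of them. In that case
$$U_j-U_k\le-\frac jy(y-1-\log y)+o(j)+|W_j|+|W_k|,$$
and (A.8) gives (a).

For $j>8q$, take $k=\lceil j/2\rceil$. Then $A_j/A_k\le e^{3/2}$ by Lemma A.5(i), and (A.9) gives $U_j-U_k\le-j/4+|W_j|+|W_k|$. Apply (A.8) at the level $j/10$.

*Property (b).* Let $j<(1-4\delta)m$ and $y=j/k_1\le1-\delta$. By Lemma A.5(i), $A_j/A_{k_1}\le y+o(1)$ uniformly. So every $l\in I'$ makes a non-positive contribution to $U_j-U_{k_1}$ in (A.9).

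Since $s_{k_1}=t+O(1/t)$, we have $A_{k_1}(t_+)\to\infty$. Each index counted in (A.7) therefore contributes at most $\log(y+o(1))$. On that event,
$$U_j-U_{k_1}\le k_1\{\log(y+o(1))+1-y\}+o(m)+|W_j|+|W_{k_1}|.$$
The first term is at most $-c_\delta m$. Now (A.8) and a union bound over $j\le m$ give (b).

*Property (c).* Take $B_0\ge16$ large. The event is empty unless $r>B_0$. Put $k=\lfloor r/8\rfloor\ge r/16$, let $j<r/B_0$, and set $g=\log(\Lambda_k/\Lambda_j)$. For $B_0$ large, Lemmas A.5(i) and A.4(i) and (A.5) give
$$\tau_j<\tau_k,\qquad A_k/A_j\ge100,\qquad A_k(z_{r/B_0})\ge(B_0/16)^{2/3}\ge100.$$
We may assume $\xi_j,\xi_k\le1/4$. Then $g(z_{r/B_0})-g(s_k)\ge\log50-\log2-1\ge1$.

Log-concavity makes $\pi_{\tau_k}(v)/\pi_{\tau_j}(v)$ non-decreasing in $v$. The function $e^{g(x)}$ is the posterior mean of this ratio under $\tau_j$, and the posterior of $V$ increases stochastically with $|x|$. So $g$ is non-decreasing in $|x|$.

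By quantile coupling, construct independent standard normal $Z_1,\dots,Z_n$ with $|Z_l|\le|X_l|$. Now let $W_j=\sum_{l\le n}\{\log\Lambda_j(Z_l)+\mathrm{KL}(\tau_j)\}$. Then
$$U_k-U_j=\sum_{l\le n}\{g(X_l)-g(Z_l)\}+W_k-W_j-(k-j),$$
and every term of the sum is non-negative.

Note that $2n\bar\Phi(s_k)\le\alpha_kk$. By (A.8) and Chernoff's bound, outside an event of probability $Ce^{-cr}$ we have $\max_{j\le k}|W_j|\le r/16$, and fewer than $r/2$ of the $|Z_l|$ exceed $s_k$. If also $X_{(r)}\ge z_{r/B_0}$, then at least $r/2$ terms of the sum are at least 1. So $U_k-U_j\ge r/4$ for every $j<r/B_0$. The posterior probability of $\{J<r/B_0\}$ is then at most $re^{-r/4}$, which proves (c). ∎

### Proof of Theorem 4.1

By Jensen's inequality, it suffices to bound $\sum_iE\{T_J(X_i)-\theta_i\}^2$. All estimates below are uniform in $\theta\in l_0[q]$, with $\delta$ fixed.

*Zero means.* For $j\ge\delta m$ we have $\varepsilon_j\le(1+o(1))\varepsilon j/m$. By Lemmas A.5(ii), A.6(a) and A.4(iv), for $i\notin I$,
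$$ET_J(X_i)^2\le(2+o(1))\frac{\varepsilon j^*}m+C\sum_{j>j^*}e^{-c_\delta j}\frac{\varepsilon j}m.$$
The last term is $o(\varepsilon)$. So these coordinates contribute at most $(1+2\delta)tb\,\bar M+3\delta q$ in total. We charge the first part to the signals by putting
$$\mathcal C_i=E\{T_J(X_i)-\theta_i\}^2+(1+2\delta)\,tb\,P(|X_i|\ge t_-),\qquad i\in I.$$
The total risk is at most $\sum_{i\in I}\mathcal C_i+3\delta q$.

*Non-zero means: a first bound.* Put $j_0=q/t^3$. By Lemma A.4,
$$x-T_j(x)\le xe^{-(x^2-s_j^2)/3}+C\qquad(x\ge s_j).$$
So $|x-T_j(x)|\le Cz_j$ for all $x$. Since $t_+^2\ge z_{j_0}^2+6\log t$, we also have $|x-T_j(x)|\le C$ when $j\ge j_0$ and $|x|\ge t_+$. Recall that $T_j(x)$ lies between $0$ and $x$. It follows that
$$\{T_J(X_i)-\theta_i\}^2\le\theta_i^21\{|X_i|<t_+\}+2(X_i-\theta_i)^2+C+2\Xi_i,$$
where $\Xi_i=\{X_i-T_J(X_i)\}^21\{|X_i|\ge t_+,\,J<j_0\}$.

If $j_0\le1$, every $\Xi_i$ vanishes. Otherwise, consider the index of rank $r$ in $I$. Its $\Xi_i$ is always at most $Cz_1^2$. Outside the event of Lemma A.6(c), it is at most $Cz_{r/B_0}^2$, and it is zero if $r/B_0\ge j_0$. Therefore
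$$\sum_{i\in I}E\,\Xi_i\le Cz_1^2+C\sum_{r<B_0j_0}z_{r/B_0}^2\le Cj_0z_{j_0}^2=O(q/t).$$
We have also shown that $\mathcal C_i\le G(|\theta_i|)+C+2E\,\Xi_i$, where
$$G(\mu)=\mu^2\Phi(t_+-\mu)+4tb\,\bar\Phi(t_--\mu).$$

To bound $G$, put $t^\circ=t_++32b/t$ and $y=t_--\mu$.

* If $0\le y\le2b$, then $4tb\bar\Phi(y)\le8tb\,\phi(y)\le\mu^2\{\Phi(t^\circ-\mu)-\Phi(t_+-\mu)\}$.
* If $y>2b$, then $4tb\bar\Phi(y)\le1$.
* If $y<0$, then $\mu>t_->\mu_{t_+}$, so $G(\mu)\le t_-^2\Phi(t_+-t_-)+4tb\le3t^2/4$.

Thus $G(\mu)\le\max\{\mu^2\Phi(t^\circ-\mu)+1,\ 3t^2/4\}$. By Lemma A.1(i), $H(t^\circ)=H(t)+O(\log t)$ and $\mu_{t^\circ}=\mu_t+O((\log t)/t)$. Using Lemma A.1(ii) for the second line, we obtain
$$\mathcal C_i-2E\,\Xi_i\le\begin{cases}H(t)+C\log t&\text{for every }i\in I,\\ H(t)-c_\delta\,t/b&\text{if }i\text{ is not critical.}\end{cases}\tag{A.10}$$
If more than $\delta q$ indices of $I$ are not critical, (A.10) gives $\sum_{i\in I}\mathcal C_i\le qH(t)$ for large $n$, because $\log t=o(t/b)$.

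*Non-zero means: the critical case.* Suppose now that at least $(1-\delta)q$ indices are critical. Put $j_1=\lceil(1-4\delta)m\rceil$ and $\mathcal L_j=\max_{j\le k\le N}\{T_k(X_i)-\theta_i\}^2$. Since $\mathcal L_1\ge\mathcal L_{j_1}$, Lemma A.6(b) gives
$$E\{T_J(X_i)-\theta_i\}^2\le(1-e^{-c_\delta m})E\mathcal L_{j_1}+e^{-c_\delta m}E\mathcal L_1.$$
We have $\varepsilon_{j_1}\sim(1-4\delta)\varepsilon$ and $\varepsilon_1\ge\varepsilon_m/m\ge\varepsilon/(2m)$. By Lemmas A.5(iii) and A.1(iii), the right side is at most
$$H(t)-2+C\delta+4e^{-c_\delta m}\log(2m)+o(1)=H(t)-2+C\delta+o(1).$$

For critical $i$, (A.6) bounds the second term of $\mathcal C_i$ by $2+C\delta+o(1)$. So $\mathcal C_i\le H(t)+C\delta+o(1)$ for these indices. We use (A.10) for the others.

In both cases the total risk is at most $q\{H(t)+C\delta+o(1)\}$, with $C$ free of $\delta$. By Theorem 3.1, $R(n,q)=q\{H(t)+o(1)\}$. Letting $\delta\to0$ completes the proof. ∎

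### Proof of Theorem 4.2

Let $\hat\theta$ be an estimator with $e_n:=\max_{k\le q\le6k}\mathcal E_{n,q}(\hat\theta)\le1$. For $r=1,2$, put $\omega_r=2rk/n$ and $t_r=t(\omega_r)$. Write $t=t_1$, $b=b_t$ and $\mu=\mu_t$. Then $\mu=\mu_{t_2}+O(1/t)$ and $k/(tb)\le C_B$.

Under prior $r$, let the $\theta_i$ be independent, equal to each of $\pm\mu$ with probability $\omega_r/2$, and zero otherwise. Let $f_r$ be the marginal density of one observation, and let $d_r$ be the coordinatewise Bayes rule.

*The estimator is nearly Bayes for both priors.* Project $\hat\theta$ onto the centred ball of radius $\mu\sqrt{6k}$. This does not increase the loss when the number $Q$ of signals is at most $6k$. After projection the loss is always at most $4\mu^2\max(Q,6k)$. So, by Chernoff's bound, the event $Q\notin[k,6k]$ contributes $o(1)$ to the integrated risk.

For $k\le Q\le6k$, Theorem 3.1 and Lemma A.1(iii) bound the risk by
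$$Q\{H(t_r)+4|\log(Q/n\omega_r)|+e_n+o(1)\}.$$
We have $EQ=n\omega_r$, and $Q/(n\omega_r)\to1$ in probability. The integrated risk is therefore at most $n\omega_r\{H(t_r)+e_n+o(1)\}$.

Define $\zeta_r$ by $e^{\mu\zeta_r-\mu^2/2}=2(1-\omega_r)/\omega_r$. Then
$$d_r(x)=\frac{2\mu\sinh(\mu x)}{e^{\mu\zeta_r}+2\cosh(\mu x)}\le\mu\,\sigma(\mu(x-\zeta_r)).$$
The Bayes risk is $n\omega_r\mu\{\mu-Ed_r(\mu+Z)\}$. By Lemma A.3, this is at least $n\omega_r\{H(t_r)-o(1)\}$. The integrated risk exceeds the Bayes risk by the mean squared distance to the Bayes rule. Hence
$$\sum_{r=1}^2\sum_{i=1}^n\int\{\hat\theta_i(x)-d_r(x_i)\}^2f_r^{\otimes n}(x)\,dx\le6k\{e_n+o(1)\}.\tag{A.11}$$

*The two Bayes rules are incompatible.* The left side of (A.11) is at least
$$\frac n2\int(d_1-d_2)^2\min(f_1,f_2)\cdot\int\min\big(f_1^{\otimes(n-1)},f_2^{\otimes(n-1)}\big).\tag{A.12}$$
We have $\mu(\zeta_1-\zeta_2)\to\log2$ and $\zeta_1=t+o(1/t)$. So on $[\zeta_1,\zeta_1+1/\mu]$ we have $|d_1-d_2|\ge c\mu$ and $\min(f_1,f_2)\ge\phi/2\ge c\omega_1/t$. The first integral in (A.12) is thus at least $c\omega_1$.

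For the second integral, let $g(x)=\{\phi(x-\mu)+\phi(x+\mu)\}/2$. Then $f_2-f_1=\omega_1(g-\phi)$ and $\omega_1g/f_1\le\min\{1,2e^{\mu(|x|-\zeta_1)}\}$. Splitting at $|x|=\zeta_1-3(\log t)/\mu$ gives
$$\int(\sqrt{f_1}-\sqrt{f_2})^2\le\omega_1^2\int\frac{g^2+\phi^2}{f_1}\le\omega_1\Big(\frac C{tb}+\frac2{t^3}\Big)+2\omega_1^2\le\frac{C_B}n.$$
By Le Cam's inequality, the second integral in (A.12) is at least $\frac12(\int\sqrt{f_1f_2})^{2(n-1)}\ge c_B$.

So (A.12) is at least $c_Bk$. Comparing with (A.11) shows that $e_n$ is bounded below by a positive constant depending only on $B$, for all large $n$. ∎
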